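# A Short Proof of the Regret Bound for Parametric Bandits with Action-Dependent Coarsened Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. [2026] proved that their algorithm `ACF-UCB` has regret at most $K+4\sqrt2\,B\sqrt{KT\beta_{\rm st}(T,\alpha)}$ with probability at least $1-\alpha$. We give an elementary proof for the same algorithm, with the same assumptions and constants. Each confidence constraint of the algorithm tests a ratio $Z^2/(2N)$, where $Z$ is a sum of residuals and $N$ is a random count. A one-step induction, using a potential from online learning, shows that the exponential of this ratio has mean at most $\sqrt{2t}$ at round $t$. Markov's inequality then completes the probabilistic part of the proof. No stopping time, concentration theorem or maximal inequality is needed. The same lemma proves the sliding-window guarantee, in a slightly stronger form.

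## 1 Introduction

A learner that chooses its own experiments also chooses its own sample sizes. For example, a sender who selects a channel and an error-correcting code in each round collects different amounts of data under different codes, and these amounts depend on the errors seen earlier. A regret proof must control averages whose length and composition are both random.

**Bandit formulation.** Li et al. [2026] model such problems with $K$ tasks and $M$ options. A task carries a hidden scalar, and an option turns that scalar into a mean reward and a categorical signal. Their main result, Theorem 1 of their paper, is a regret bound of order $\sqrt{KT}$, up to logarithms, for the optimistic algorithm `ACF-UCB`.

**Where the existing proof spends its effort.** Most of their argument deals with the random sample sizes. It introduces the stopping time of the $n$-th relevant observation and the corresponding stopped $\sigma$-fields. It then verifies that the reindexed residuals are martingale differences, applies the Azuma–Hoeffding inequality for each $n$, and translates back to the original clock. For sliding windows, the construction is repeated with a union bound over all intervals of observations.

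**Our approach.** We stay on the original clock and bound the quantity that the algorithm tests:
$$\mathbb E\exp\!\Big(\frac{Z_t^2}{2N_t}\Big)\le\sqrt{2t}.$$
A round that supplies no observation leaves the exponential unchanged. A round that supplies the $n$-th observation multiplies it, in conditional mean, by at most $e^{1/(2n)}$. The product of these factors is at most $\sqrt{2t}$, however the observations are scheduled. The algorithm's threshold supplies a factor $t^{-2}$, so the failure probabilities are summable.

**Contributions.**

- We prove the main theorem at full strength from this moment bound. The complete proof is Appendix A, and it invokes no result from the literature.
- We obtain the sliding-window theorem from the same lemma, with no further concentration argument.
- The proof bounds the expected number of rounds in which confidence fails. Passing to expected regret therefore costs an additive $\alpha$, where the original argument pays $\alpha T$.

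## 2 Related Work

**Structured bandits.** Lattimore and Munos [2014] analyze optimism over a set of plausible parameters, and Wang et al. [2018] study groups of arms that share a scalar. The model and algorithms considered here are due to Li et al. [2026], whose proofs are the only earlier ones we know for these theorems. We keep their use of optimism and their two ways of converting constraints into reward errors, and we reprove each in a few lines. Counting confidence failures in expectation goes back at least to Auer et al. [2002].

**Random sample sizes.** The standard tools are a union bound over the possible counts [Auer et al., 2002], peeling [Garivier and Moulines, 2011], and the method of mixtures [de la Peña et al., 2004, Abbasi-Yadkori et al., 2011]. Each has two stages. It first bounds $e^{\lambda Z}$ for a fixed $\lambda$. It then splits into cases or integrates over $\lambda$, because the best $\lambda$ depends on the random count. The induction below has a single stage and no free parameter, and it treats both signs of $Z$ at once.

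**Potentials from online learning.** The potential we use is not new. It is essentially $e^{z^2/(2n)}/\sqrt n$, which Orabona and Pál [2016] identify as a coin-betting potential and trace to earlier work, including Chaudhuri et al. [2009] and McMahan and Orabona [2014]. Jun et al. [2017] advance such potentials only in rounds when an expert is awake. Rakhlin and Sridharan [2017] develop the general link between regret inequalities and martingale tails. The closest calculation is in Chen et al. [2026, proof of Theorem 4], who expand an exponentiated self-normalized square one step at a time for Rademacher-driven martingales. Our contribution is to show that this kind of induction replaces the whole concentration analysis of Li et al., with their thresholds unchanged.

## 3 Problem Setting

We recall the model of Li et al. [2026]. At round $t$, task $i\in[K]$ has a hidden parameter $\theta_i(t)$ in a compact interval $\Theta$. The learner picks a task $I_t$ and an option $J_t\in[M]$, earns mean reward $\mu(\theta_{I_t}(t),J_t)$, and sees a signal $Y_t\in\mathcal Y_{J_t}$. The reward function $\mu$ and the signal laws $g_j(\cdot;\theta)$ are known. Put
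$$v(\theta):=\max_j\mu(\theta,j),\qquad D_{\mathcal Y}:=\sum_j|\mathcal Y_j|.$$
Let $\mathcal F_t$ record everything up to and including the choice of $(I_t,J_t)$, but not $Y_t$.

**Assumption 1 (Basic regularity).** The alphabets $\mathcal Y_j$ are finite, the functions $g_j(y;\cdot)$ are continuous, $0\le\mu\le1$, and $\Pr(Y_t=y\mid\mathcal F_t)=g_{J_t}(y;\theta_{I_t}(t))$.

The regret in round $t$ is
$$r_t:=\max_i v(\theta_i(t))-\mu(\theta_{I_t}(t),J_t)\in[0,1].$$

**Stationary setting:** Here $\theta_i(t)=\theta_i$ for all $t$, and we write $R_T:=\sum_{t\le T}r_t$.

**Piecewise stationary setting:** Here there are $S$ pairs $(i,\tau)$ with $2\le\tau\le T$ and $\theta_i(\tau)\ne\theta_i(\tau-1)$. We write $R_T^{\rm dyn}:=\sum_{t\le T}r_t$.

**Assumption 2 (Monotonicity and reward transfer).** Known statistics $h_a:\mathcal Y_a\to[0,1]$, $a\in[M]$, have means $m_a(\theta):=\sum_y h_a(y)g_a(y;\theta)$ that are monotone in a common direction. For some $B>0$,
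$$|\mu(\theta,j)-\mu(\theta',j)|\le B\,|m_a(\theta)-m_a(\theta')|\qquad\text{for all }\theta,\theta'\in\Theta,\ a,j\in[M].$$

The next condition is an alternative to Assumption 2 and plays no part in the main theorem. When it is used alone, take $h_a=m_a=0$.

**Assumption 3 (Identifiability and Lipschitz rewards).** For some $\Gamma>0$ and $L<\infty$, and all $\theta,\theta',j$,
$$\|g_j(\cdot;\theta)-g_j(\cdot;\theta')\|_2\ge\Gamma|\theta-\theta'|,\qquad|\mu(\theta,j)-\mu(\theta',j)|\le L|\theta-\theta'|.$$

## 4 Algorithms

The algorithms are those of Li et al. [2026], written in a notation that treats all constraints alike. Task $i$ has $D_{\mathcal Y}+1$ constraints. Each constraint $c$ has an indicator $A^c_s$ and a residual $X^c_s(\theta)$:
$$
\begin{aligned}
c=(i,j,y):&\quad A_s^c:=\mathbb 1\{I_s=i,\,J_s=j\}, &X_s^c(\theta)&:=A_s^c\big(\mathbb 1\{Y_s=y\}-g_j(y;\theta)\big),\\
c=i:&\quad A_s^i:=\mathbb 1\{I_s=i\}, &X_s^i(\theta)&:=A_s^i\big(h_{J_s}(Y_s)-m_{J_s}(\theta)\big).
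\end{aligned}
$$
Given a set $\mathcal W(t)$ of past rounds and a threshold $\beta_t$, the confidence set is
$$
\mathcal C_i(t):=\Big\{\theta\in\Theta:\ \Big(\sum_{s\in\mathcal W(t)}X^c_s(\theta)\Big)^2\le2\beta_t\sum_{s\in\mathcal W(t)}A^c_s\ \text{ for every constraint $c$ of task $i$}\Big\}.\tag{1}
$$
An *optimistic step* has three parts.

1. For each $i$, let $\tilde\theta_i(t)$ maximize $v$ over $\mathcal C_i(t)$, or over $\Theta$ if $\mathcal C_i(t)$ is empty.
2. Choose $I_t$ to maximize $v(\tilde\theta_i(t))$ over $i$.
3. Choose $J_t$ to maximize $\mu(\tilde\theta_{I_t}(t),j)$ over $j$.

The maxima exist because the sets are compact and $v$ is continuous under either structural assumption.

### 4.1 Stationary Algorithm: ACF-UCB

Play task $t$ with a fixed option in each round $t\le K$, and take optimistic steps afterwards. Use $\mathcal W(t)=\{1,\dots,t-1\}$ and
$$\beta_t=\beta_{\rm st}(t,\alpha):=\log\frac{\pi^2K(D_{\mathcal Y}+1)t^2}{3\alpha}.$$

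### 4.2 Sliding-Window Algorithm: SW-ACF-UCB

Use $\mathcal W(t)=\{s:\max(1,t-W)\le s<t\}$ and $\beta_t=\beta_{\rm sw}(t,\alpha):=\beta_{\rm st}(t,\alpha)+\log t$. If some task was not played during $\mathcal W(t)$, play such a task with a fixed option. Otherwise take an optimistic step.

## 5 Theoretical Analysis

### 5.1 Main Reward-Sensitive Bounds

The high-probability statement below is exactly Theorem 1 of Li et al. [2026].

**Theorem 1 (Stationary regret).** *Let Assumptions 1 and 2 hold, let the instance be stationary, and fix $\alpha\in(0,1)$. With probability at least $1-\alpha$, the regret of* `ACF-UCB` *obeys*
$$R_T\le K+4\sqrt2\,B\sqrt{KT\beta_{\rm st}(T,\alpha)}.$$
*Moreover, $\mathbb E[R_T]$ is at most the right-hand side plus $\alpha$.*

With a sliding window, a bound of the same form is paid once per block of $W$ rounds, and each change costs at most $W$.

**Theorem 2 (Dynamic regret).** *Let Assumptions 1 and 2 hold, and fix $W\in[T]$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, the regret of* `SW-ACF-UCB` *obeys*
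$$R_T^{\rm dyn}\le SW+\Big\lceil\frac TW\Big\rceil\Big(K+4\sqrt2\,B\sqrt{KW\beta_{\rm sw}(T,\alpha)}\Big).$$
*Moreover, $\mathbb E[R^{\rm dyn}_T]$ is at most the right-hand side plus $\alpha$.*

Since $\lceil T/W\rceil\le1+T/W$, this implies the bound in Theorem 2 of Li et al., which is
$$S(W+1)+K\Big(1+\frac TW\Big)+B\sqrt{8\beta_{\rm sw}(T,\alpha)}\,\Big\lceil\frac TW\Big\rceil\big(K+2\sqrt{KW}\big).$$
Appendix A proves Theorem 1, and Appendix B proves Theorem 2.

### 5.2 Fallback Γ-Based Bounds

Assumption 2 enters the proofs through a single inequality. Replacing that inequality recovers Theorems 3 and 4 of Li et al., as Appendix C shows.

**Corollary 3.** *Theorems 1 and 2 remain true with Assumption 3 in place of Assumption 2 and $L\sqrt{D_{\mathcal Y}}/\Gamma$ in place of $B$.*

## 6 Limitations

The simplification lies in the probabilistic part of the analysis, which makes up most of the original proof. The deterministic part follows the usual pattern for optimistic algorithms. We do not improve the leading constant or weaken the assumptions, and we do not revisit the lower bounds or experiments of Li et al.

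## 7 Conclusion

All four regret upper bounds for `ACF-UCB` and `SW-ACF-UCB` follow from one moment inequality for the statistic that the algorithms test. Its proof is unaffected by rounds without an observation, so adaptive sampling and sliding windows need no separate treatment.

## A Proofs for the Stationary Setting

### A.1 The Moment Lemma

We use the convention $0/0=0$.

**Lemma 1 (Moment bound).** *Let $A_s\in\{0,1\}$ be $\mathcal F_s$-measurable and let $X_s$ be $\mathcal F_{s+1}$-measurable, with $|X_s|\le A_s$ and $\mathbb E[X_s\mid\mathcal F_s]=0$. Put $Z_t:=\sum_{s<t}X_s$ and $N_t:=\sum_{s<t}A_s$. Then, for every $t\ge1$,*
$$\mathbb E\exp\!\Big(\frac{Z_t^2}{2N_t}\Big)\le\sqrt{2t}.$$

*Proof.* Let $H_n:=\sum_{k=1}^n1/k$ and
$$\Phi_t:=\exp\Big(\frac{Z_t^2}{2N_t}-\frac{H_{N_t}}2\Big).$$
We have $\Phi_1=1$, and convexity of $1/u$ gives $H_{N_t}\le H_{t-1}\le\int_{1/2}^t du/u=\log(2t)$. It therefore suffices to show that $\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le\Phi_t$.

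If $A_t=0$, then $\Phi_{t+1}=\Phi_t$. If $A_t=1$, write $z=Z_t$ and $n=N_t+1$, both $\mathcal F_t$-measurable. The chord bound $e^{ux}\le\cosh u+x\sinh u$, valid for $|x|\le1$, gives
$$\mathbb E[e^{zX_t/n}\mid\mathcal F_t]\le\cosh(z/n)\le e^{z^2/(2n^2)}.$$
Expanding the square and using $X_t^2\le1$, we get
$$
\mathbb E\Big[\exp\frac{(z+X_t)^2}{2n}\,\Big|\,\mathcal F_t\Big]\le\exp\Big(\frac{z^2}{2n}+\frac{z^2}{2n^2}+\frac1{2n}\Big)\le\exp\Big(\frac{z^2}{2(n-1)}+\frac1{2n}\Big).
$$
The last step uses $(n+1)(n-1)\le n^2$ when $n\ge2$, and $z=0$ when $n=1$. Multiplying by $e^{-H_n/2}$ finishes the proof. □

### A.2 Proof of Theorem 1

Call round $t$ *bad* if $\theta_i\notin\mathcal C_i(t)$ for some $i$, and let $V$ be the number of bad rounds in $[T]$. We show that
$$\mathbb E[V]<\alpha\qquad\text{and}\qquad R_T\le V+K+4\sqrt2\,B\sqrt{KT\beta_T}\ \text{ on every run}.$$
Both assertions of the theorem follow, since $\Pr(V\ne0)\le\mathbb E[V]$.

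**Counting bad rounds.** By Assumption 1, Lemma 1 applies to $A^c_s$ and $X^c_s(\theta_i)$ for each constraint $c$ of task $i$. If this constraint excludes $\theta_i$ at round $t$, then $t\ge2$ and $\exp(Z_t^2/(2N_t))>e^{\beta_t}$. There are $K(D_{\mathcal Y}+1)$ constraints, so Markov's inequality gives
$$
\mathbb E[V]\le\sum_{t\ge2}K(D_{\mathcal Y}+1)\sqrt{2t}\,e^{-\beta_t}=\frac{3\sqrt2\,\alpha}{\pi^2}\sum_{t\ge2}t^{-3/2}\le\frac{6\sqrt2}{\pi^2}\,\alpha<\alpha.\tag{2}
$$

**Regret in one round.** Let $t>K$ be a round that is not bad. Write $i=I_t$, $q=\tilde\theta_i(t)$ and $n_t=\sum_{s<t}A^i_s\ge1$. Every confidence set contains its true parameter, so the optimistic step ensures $\mu(q,J_t)\ge\max_kv(\theta_k)$. Average the inequality of Assumption 2 over the options used in the $n_t$ earlier plays of task $i$:
$$
\begin{aligned}
r_t\le\mu(q,J_t)-\mu(\theta_i,J_t)&\le\frac B{n_t}\sum_{s<t}A^i_s\,\big|m_{J_s}(q)-m_{J_s}(\theta_i)\big|\\
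&=\frac B{n_t}\Big|\sum_{s<t}X^i_s(\theta_i)-\sum_{s<t}X^i_s(q)\Big|\le B\sqrt{\frac{8\beta_T}{n_t}}.
\end{aligned}\tag{3}
$$
The equality holds because common monotonicity gives all the differences $m_a(q)-m_a(\theta_i)$ the same sign. The last step holds because both $q$ and $\theta_i$ satisfy the constraint $c=i$ in (1), and $\beta_t\le\beta_T$.

**Summing over rounds.** Each positive integer occurs as $n_t$ at most once per task. Hence the $k$-th smallest of the positive counts $n_t$, listed with multiplicity, is at least $k/K$. It follows that
$$
\sum_{t\le T:\,n_t\ge1}\frac1{\sqrt{n_t}}\le\sum_{k=1}^T\sqrt{\frac Kk}\le2\sqrt{KT}.\tag{4}
$$
The bad rounds and the first $K$ rounds cost at most $1$ each. By (3) and (4), all other rounds together cost at most $4\sqrt2\,B\sqrt{KT\beta_T}$. □

## B Proofs for the Non-Stationary Setting

*Proof of Theorem 2.* Now $\beta_t=\beta_{\rm sw}(t,\alpha)$. Call round $t$ *bad* if, for some task $i$ and one of its constraints $c$,
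$$\Big(\sum_{s\in\mathcal W(t)}X^c_s(\theta_i(s))\Big)^2>2\beta_t\sum_{s\in\mathcal W(t)}A^c_s.$$
For fixed $t$, the set $\mathcal W(t)$ is deterministic. Lemma 1 therefore applies to $A_s^c$ and $X^c_s(\theta_i(s))$ after both are multiplied by $\mathbb 1\{s\in\mathcal W(t)\}$. Since $\beta_{\rm sw}\ge\beta_{\rm st}$, the calculation (2) shows that the number $V$ of bad rounds has $\mathbb E[V]<\alpha$.

Cut $[T]$ into $\lceil T/W\rceil$ consecutive blocks of length at most $W$. Let $n_t$ count the earlier plays of $I_t$ in the block containing $t$. All these plays lie in $\mathcal W(t)$. Charge regret $1$ to each of the following rounds.

- The $V$ bad rounds.
- The rounds $t$ for which some parameter is not constant on $\mathcal W(t)\cup\{t\}$. A change at $\tau$ affects only $\tau\le t<\tau+W$, so there are at most $SW$ of these.
- The rounds with $n_t=0$, of which there are at most $K$ per block.

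In any other round, $I_t$ was played during $\mathcal W(t)$, so the algorithm takes an optimistic step. Also $\theta_k(t)\in\mathcal C_k(t)$ for every $k$. Thus (3) applies with the current parameters, with sums over $\mathcal W(t)$, and with the number of plays of $I_t$ in $\mathcal W(t)$ as the count. That number is at least $n_t$, so $r_t\le B\sqrt{8\beta_T/n_t}$.

Applying (4) within each block, with $W$ in place of $T$, gives
$$R_T^{\rm dyn}\le V+SW+\Big\lceil\frac TW\Big\rceil\Big(K+4\sqrt2\,B\sqrt{KW\beta_T}\Big).$$
Both assertions follow from $\Pr(V\neq0)\le\mathbb E[V]<\alpha$. □

## C Proof of the Fallback Bounds

*Proof of Corollary 3.* Only the bound on the reward difference in (3) needs replacing. We use the calculation of Li et al. [2026, Lemma 4].

Let $q,\theta\in\mathcal C_i(t)$. Let $n^{(j)}$ count the plays of $(i,j)$ in $\mathcal W(t)$, and suppose that $n:=\sum_jn^{(j)}\ge1$. Subtracting the sums in constraint $(i,j,y)$ at $q$ and at $\theta$ gives
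$$n^{(j)}\big(g_j(y;q)-g_j(y;\theta)\big)^2\le8\beta_T.$$
Sum over the $D_{\mathcal Y}$ pairs $(j,y)$ and apply Assumption 3 to get $n\Gamma^2(q-\theta)^2\le8D_{\mathcal Y}\beta_T$. Hence, for every option $j$,
$$|\mu(q,j)-\mu(\theta,j)|\le L|q-\theta|\le\frac{L\sqrt{D_{\mathcal Y}}}{\Gamma}\sqrt{\frac{8\beta_T}{n}}.$$
This is the bound in (3) with $B$ replaced by $L\sqrt{D_{\mathcal Y}}/\Gamma$. □
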